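\documentclass[11pt]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\unit}{\mathbf{e}}
\newcommand{\domo}{\preceq_{\mathrm{ord}}}
\newcommand{\domt}{\preceq_{\mathrm{tail}}}
\newcommand{\OSP}{(\mathsf{OSP})}
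\newcommand{\OSPt}{(\mathsf{OSP}_{\mathrm{tail}})}
\DeclareMathOperator{\sort}{sort}
\DeclareMathOperator{\lo}{lo}
\DeclareMathOperator{\hi}{hi}

\begin{document}

\title{Listing Ordinal Shortest Paths in Acyclic Graphs in Time \(\Ot(n^K)\) for Fixed \(K\ge 3\)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\subsection*{Abstract}
We study the ordinal shortest path problem of Sch\"afer, Dietz, Fr\"ohlich, Ruzika and Figueira, in which each arc of an acyclic graph with \(n\) nodes and \(m\) arcs carries one of \(K\) ordered levels. For fixed \(K\), they list all non-dominated path vectors in time \(\Oh(m\,n^{2K+2}\log^2 n)\). For every fixed \(K\ge3\), we give a deterministic algorithm that lists these vectors, each with a path, in time \(n^K(\log n)^{\Oh(1)}\), whatever the number of arcs. We prove that in the worst case there are \(\Theta(n^{K-1})\) non-dominated vectors, of total length \(\Theta(n^K)\). The running time is therefore optimal up to logarithmic factors when the vectors or the paths are written out in full. The same bounds hold for tail dominance on arbitrary directed graphs. Under the Strong Exponential Time Hypothesis, even the efficiency of a single path cannot be tested in time \(\Oh(n^{K-1-\varepsilon})\).
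\medskip

\noindent\emph{Keywords: Ordinal shortest path problem, Non-dominance, Labeling algorithm, Derandomization, Lower bounds}
\end{abstract}

\section{Introduction}
The arcs of a network are sometimes rated on a scale of \(K\) ordered levels, for instance by safety, without a numerical cost. A path is then described by the sorted vector of its levels, and one asks for the vectors that are not dominated by any other. In this work, we determine the worst-case time needed to list them in an acyclic graph, up to logarithmic factors, for every fixed \(K\ge3\).

The problem was introduced in \cite{source}. For acyclic graphs with \(n\) nodes and \(m\) arcs and for fixed \(K\), the authors bound the number of non-dominated vectors by \(\Oh(n^K)\). Their main result is a labeling algorithm with running time \(\Oh(m\,n^{3K+2}\log n)\), which two modifications lower to \(\Oh(m\,n^{2K+2}\log^2n)\).
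In \cite{kss}, which builds on \cite{knapsack}, a second relation called tail dominance is studied. It is transformed linearly into Pareto dominance, so that multiobjective methods become available.
For either relation, the bound of \cite{source} can be improved by routine dynamic programming. One fixes the frequencies of the first \(K-1\) levels and minimizes the frequency of the last, which on an acyclic graph takes \(\Oh(m\,n^{K-1})\) steps before the final dominance check. We regard this as the bound to beat. On dense graphs it is \(\Oh(n^{K+1})\).

The level frequencies of the paths form the Parikh image of an acyclic automaton. The size and computation of Parikh images over a fixed alphabet are studied in \cite{to}.
In \cite{ps}, the case of one letter is solved in time \(\Ot(n^\omega)\), where \(\omega\) is the exponent of matrix multiplication and \(\Ot\) hides logarithmic factors.
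In \cite{allhops}, the distances between two nodes for all numbers of arcs are computed in time \(\Ot(n^\omega)\) for bounded integer weights. This yields the non-dominated vectors for \(K=2\), and it is the closest earlier algorithm that we know.

For fixed \(K\ge2\), we solve the problem deterministically in time \(\Ot(n^{\max\{K,\omega\}})\). This holds for the relation of \cite{source} on acyclic graphs and for tail dominance on all directed graphs. For \(K\ge3\) the bound is \(\Ot(n^K)\) and requires no fast matrix multiplication. Up to logarithmic factors, it saves a factor \(m\,n^{K+2}\) over \cite{source} and a factor \(m/n\) over dynamic programming. We also show that there can be \(\Omega(n^{K-1})\) non-dominated vectors with \(\Omega(n)\) entries each. So the exponent \(K\) cannot be lowered if the output consists, as in \cite{source}, of the vectors and paths themselves. If only their level frequencies are wanted, our lower bound is \(\Omega(n^{K-1})\), and a gap of a factor \(\Ot(n)\) remains.

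The algorithm keeps labels for longer and longer paths between fewer and fewer nodes and combines them by matrix products. This scheme goes back to the bridging sets of \cite{zwick} and is also used in \cite{allhops}. Within our time bound, however, we can neither keep long labels at all nodes nor write out a path for each label. The main step is to choose the node sets deterministically under these restrictions, losing only a constant factor over all phases (Lemma~\ref{lem:regular}). It relies on three known tools: derandomized witnesses \cite{alonnaor}, conditional expectations \cite{raghavan}, and repeated halving as in the construction of \(\varepsilon\)-approximations \cite{matousek}.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:problem} states the problem and determines the size of its output. The algorithm is presented and analyzed in Section~\ref{sec:algorithm}. Section~\ref{sec:lower} gives conditional lower bounds that do not depend on the size of the output, and Section~\ref{sec:conclusion} closes with open questions.

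\section{Preliminaries on Ordinal Weighted Graphs}\label{sec:prelim}
Throughout, \(G=(V,E)\) is a directed graph with \(n\ge3\) nodes and \(m\) arcs, without loops or parallel arcs, and \(s\ne t\) are two of its nodes. A function \(f\colon E\to\{1,\dots,K\}\) gives the level of each arc, and smaller levels are better. A walk may repeat nodes, whereas a path may not. In an acyclic graph every walk is a path. We write \(\unit_1,\dots,\unit_K\) for the unit vectors of \(\mathbb{Z}^K\).

\begin{definition}[Path vector and frequency vector]
For a walk \(P\), let \(\sort(f(P))\) be the sequence of the levels of its arcs in non-decreasing order. The frequency vector \(S(P)\in\mathbb{N}_0^K\) counts the arcs of each level. We set
\[
\cY\coloneqq\{S(P): P\text{ is an \(s\)-\(t\)-path}\}.
\]
For \(x\in\mathbb{N}_0^K\setminus\{0\}\) and \(0\le k<K\), let
\[
|x|\coloneqq\sum_{j=1}^K x_j,\qquad A_k(x)\coloneqq\sum_{j\le k}x_j,\qquad B_k(x)\coloneqq\sum_{j>k}x_j .
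\]
The smallest and the largest \(j\) with \(x_j>0\) are denoted by \(\lo(x)\) and \(\hi(x)\).
\end{definition}

Each of \(\sort(f(P))\) and \(S(P)\) determines the other.

\begin{assumption}
The number \(K\ge2\) is fixed. We compute on a random access machine with words of \(\Oh(\log n)\) bits. The notation \(\Ot\) hides a factor \((\log n)^{c}\). The exponent \(c\) and all other constants may depend on \(K\).
\end{assumption}

Let \(\omega\in[2,3]\) be any constant such that two \(h\times h\) matrices of \(\lambda\)-bit integers can be multiplied in time \(h^\omega\lambda(\log h\lambda)^{\Oh(1)}\). The school method with fast integer multiplication \cite{ss} gives \(\omega=3\), and \(\omega=2.38\) is admissible by \cite{cw}. We use two standard facts.
\begin{itemize}
\item[(F1)] Let \(1\le h,\ell\le n\). Two \(h\times h\) matrices of polynomials in \(\xi_1,\dots,\xi_K\), with degree at most \(\ell\) and coefficients in \(\{0,1\}\), can be multiplied over \(\mathbb{Z}\) in time \(\Ot(h^\omega\ell^K)\). To see this, substitute \(\xi_k=2^{\lambda(2\ell+1)^{k-1}}\), where \(\lambda=\Oh(\log n)\) bits suffice for every coefficient of the product.
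\item[(F2)] A set of \(N\) points in fixed dimension can be preprocessed in time \(N(\log N)^{\Oh(1)}\) so that the points in any axis-parallel box can be counted in time \((\log N)^{\Oh(1)}\) \cite{bentley}.
\end{itemize}

\section{Problem Formulation}\label{sec:problem}
We state both dominance relations for non-zero frequency vectors.

\begin{definition}[Ordinal dominance \cite{source}]
Let \(p\) and \(q\) be the sorted vectors with frequencies \(x\) and \(y\). If \(p\) is the longer one, keep only its last \(|y|\) entries. If \(q\) is the longer one, keep only its first \(|x|\) entries. We write \(x\domo y\) if afterwards \(p\le q\) holds componentwise.
\end{definition}

\begin{definition}[Tail dominance \cite{kss}]
We write \(x\domt y\) if \(B_k(x)\le B_k(y)\) for \(k=0,\dots,K-1\).
\end{definition}

\begin{definition}[Non-dominance and efficiency]\label{def:nd}
Let \(\preceq\) be one of these relations. A vector \(y\in\cY\) is non-dominated if no \(x\in\cY\setminus\{y\}\) satisfies \(x\preceq y\). An \(s\)-\(t\)-path \(P\) is efficient if \(S(P)\) is non-dominated.
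\end{definition}

The task is to output, for each non-dominated \(y\), one \(s\)-\(t\)-path \(P\) with \(S(P)=y\) together with \(\sort(f(P))\). These paths form a minimal complete set. For \(\domo\) and acyclic \(G\), this is the problem \(\OSP\) of \cite{source}. For \(\domt\) and arbitrary \(G\), we call it \(\OSPt\).

We first express ordinal dominance by linear inequalities.

\begin{lemma}[Ordinal dominance by frequencies]\label{lem:freq}
We have \(x\domo y\) if and only if
\[
A_k(x)\ge A_k(y)\quad\text{and}\quad B_k(x)\le B_k(y)\qquad\text{for all } k \text{ with }\lo(y)\le k<\hi(x).
\]
\end{lemma}
\begin{proof}
The stated condition says that every \(k\in\{1,\dots,K-1\}\) satisfies
\begin{equation}\label{eq:three}
B_k(x)=0,\quad\text{or}\quad A_k(y)=0,\quad\text{or}\quad\bigl(A_k(x)\ge A_k(y)\text{ and }B_k(x)\le B_k(y)\bigr).
\end{equation}
Two sorted vectors of equal length satisfy \(p\le q\) if and only if, for every \(k\), the vector \(p\) has at least as many entries \(\le k\) as \(q\). We distinguish two cases.
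\begin{itemize}
\item[1)] Let \(|x|\le|y|\). Then \(x\domo y\) means \(A_k(x)\ge\min\{|x|,A_k(y)\}\) for all \(k\), that is, \(B_k(x)=0\) or \(A_k(x)\ge A_k(y)\). The last inequality follows from \(A_k(y)=0\), and it implies \(B_k(x)\le B_k(y)\). So the condition is equivalent to \eqref{eq:three}.
\item[2)] Let \(|x|>|y|\). Then \(x\domo y\) means \(\min\{|y|,B_k(x)\}\le B_k(y)\) for all \(k\), that is, \(A_k(y)=0\) or \(B_k(x)\le B_k(y)\). The last inequality follows from \(B_k(x)=0\), and it implies \(A_k(x)\ge A_k(y)\). Again we obtain \eqref{eq:three}.\qedhere
\end{itemize}
\end{proof}

For the lower bounds we place all frequency vectors on one hyperplane. Put \(\sigma=-1\) for ordinal dominance and \(\sigma=1\) for tail dominance, and let
\[
w\coloneqq(\sigma,3,5,\dots,2K-1),\qquad g_k\coloneqq\unit_k-\sigma(2k-1)\unit_1\quad(k=2,\dots,K).
\]
The vectors \(g_2,\dots,g_K\) are linearly independent and orthogonal to \(w\).

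\begin{lemma}[Monotonicity]\label{lem:weight}
Let \(x\ne y\) have only positive entries, and let \(x\preceq y\). Then \(w\cdot(y-x)\ge1\), with equality only if \(y=x+\sigma\unit_1\).
\end{lemma}
\begin{proof}
For ordinal dominance,
\[
w\cdot(y-x)=\bigl(A_1(x)-A_1(y)\bigr)+3\bigl(B_1(y)-B_1(x)\bigr)+2\sum_{k=2}^{K-1}\bigl(B_k(y)-B_k(x)\bigr).
\]
For tail dominance,
\[
w\cdot(y-x)=\bigl(B_0(y)-B_0(x)\bigr)+2\sum_{k=1}^{K-1}\bigl(B_k(y)-B_k(x)\bigr).
\]
In both cases the \(K\) differences on the right are non-negative integers. In the first case this is Lemma~\ref{lem:freq} with \(\lo(y)=1\) and \(\hi(x)=K\). The differences determine \(y-x\), so they do not all vanish. If the sum is \(1\), the first difference is \(1\) and the others are \(0\), which means \(y-x=\sigma\unit_1\).
\end{proof}

\begin{definition}[Switch]
For \(g\in\mathbb{Z}^K\), let \(b=(\|g\|_\infty+2)\cdot(1,\dots,1)\). A \(g\)-switch consists of two internally disjoint paths with the same start and the same end, whose frequency vectors are \(b\) and \(b+g\).
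\end{definition}

A \(g\)-switch has \(\Oh(\|g\|_\infty+1)\) nodes and arcs and no parallel arcs. Joining switches for \(g^1,\dots,g^q\) in series between \(s\) and \(t\) gives an acyclic graph with
\begin{equation}\label{eq:series}
\cY=\Bigl\{b^*+\sum_{j\in J}g^j: J\subseteq\{1,\dots,q\}\Bigr\},
\end{equation}
where \(b^*\) is the sum of the vectors \(b\) of the switches. All entries of these vectors are at least \(2q\).

\begin{theorem}[Number and total length of non-dominated vectors]\label{thm:size}
Both \(\OSP\) and \(\OSPt\) have at most \(\binom{n+K-2}{K-1}\) non-dominated vectors. For each of the two problems and all large \(n\), there is an acyclic instance with \(n\) nodes and \(\Oh(n)\) arcs that has \(\Omega(n^{K-1})\) non-dominated vectors \(y\), all with \(|y|=\Omega(n)\). Hence the worst-case number of non-dominated sorted path vectors is \(\Theta(n^{K-1})\), and their worst-case total length is \(\Theta(n^K)\).
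\end{theorem}
\begin{proof}
If \(x,y\in\cY\) agree in their first \(K-1\) entries and \(x_K<y_K\), then \(x\domt y\), and \(x\domo y\) by Lemma~\ref{lem:freq}. So a non-dominated vector is determined by its first \(K-1\) entries. Their sum is at most \(n-1\), which gives the upper bound.

For the lower bound, join in series \(q\) copies of the \(g_k\)-switch for each \(k=2,\dots,K\). Choose \(q=\Theta(n)\) so that at most \(n\) nodes are used. Put the remaining nodes on a path at the end, which translates \(\cY\) by a non-negative vector. By \eqref{eq:series}, the set \(\cY\) consists of \((q+1)^{K-1}\) vectors, all with entries at least \(2q\) and with the same inner product with \(w\). By Lemma~\ref{lem:weight}, none of them dominates another.
\end{proof}

\section{Labeling Algorithm}\label{sec:algorithm}
Subpaths of ordinally efficient paths need not be efficient \cite{source}. Our algorithm therefore makes no dominance check until its last step. It saves time by discarding nodes instead. In this section \(G\) may contain cycles unless stated otherwise.

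\begin{definition}[Labels and chains]
A label is a triple \((u,v,x)\) with \(1\le|x|\le n-1\) such that some \(u\)-\(v\)-walk has frequency vector \(x\). Its ends are \(u\) and \(v\), its head is \(v\), and its length is \(|x|\). A chain is a sequence of labels
\[
(v_0,v_1,x^1),\ (v_1,v_2,x^2),\ \dots,\ (v_{r-1},v_r,x^r)
\]
of total length at most \(n-1\). Its sum is the label \((v_0,v_r,x^1+\dots+x^r)\).
\end{definition}

\begin{definition}[Label extension]
For sets \(\cA,\cB\) of labels, \(\cA\oplus\cB\) is the set of sums of chains \(L',L''\) with \(L'\in\cA\) and \(L''\in\cB\). For a set \(\cL\) of labels, let \(\cL^{(1)}\coloneqq\cL\) and \(\cL^{(r+1)}\coloneqq\cL^{(r)}\oplus\cL\).
\end{definition}

Thus \(\cL^{(r)}\) consists of the sums of chains of exactly \(r\) labels from \(\cL\). There are at most \(n^{K+2}\) labels in all. We use the parameters
\[
I\coloneqq\lceil\log_2n\rceil,\qquad R\coloneqq2(K+2)I^3,\qquad\theta\coloneqq1-\frac1I,\qquad\gamma\coloneqq\frac{\theta^2}{2}.
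\]
Since \(I\ge2\), we have \(\theta\ge1/2\) and \(\theta^I\ge1/4\). Consequently,
\begin{equation}\label{eq:param}
\gamma\le\tfrac12,\qquad\gamma R>1,\qquad\gamma^{-i}\le16\cdot2^i\quad(0\le i\le I).
\end{equation}

The algorithm has two subroutines. The first extends labels and records where each new label comes from. It adapts the witness search of Alon and Naor \cite{alonnaor}, and we include a full proof.

\begin{lemma}[Extension with witnesses]\label{lem:extend}
Let \(\cA,\cB\) be sets of labels of length at most \(\ell\le n\), with all ends in a set \(H\) of \(h\) nodes. In deterministic time \(\Ot(h^\omega\ell^K)\) one can compute \(\cA\oplus\cB\) and, for each of its members \(L\), a chain \(L',L''\) with \(L'\in\cA\), \(L''\in\cB\) and sum \(L\).
\end{lemma}
\begin{proof}
Call \(L'\in\cA\) a witness of \(L\) if such an \(L''\in\cB\) exists. The label \(L''\) is then determined by \(L\) and \(L'\). For \(U\subseteq\cA\), let \(c_L(U)\) be the number of witnesses of \(L\) in \(U\).

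Represent a set of labels by the \(H\times H\) matrix whose \((u,v)\)-entry is the sum of the monomials \(\xi^x=\xi_1^{x_1}\cdots\xi_K^{x_K}\) over its members \((u,v,x)\). For \(L=(u,v,x)\), the number \(c_L(U)\) is the coefficient of \(\xi^x\) in the \((u,v)\)-entry of the product of the matrices of \(U\) and \(\cB\). By (F1), one product gives \(c_L(U)\) for all \(L\) in time \(\Ot(h^\omega\ell^K)\). With \(U=\cA\) we obtain \(\cA\oplus\cB\). It remains to find witnesses with \(\Ot(1)\) further products.

Identify the members of \(\cA\) with distinct integers in \([0,2^\kappa)\), where \(1\le\kappa=\Oh(\log n)\). Choose uniformly and independently a prime \(p\) among the first \(\kappa(\kappa+3)\) primes, a bit string \(\eta\) with as many bits as the largest of these primes, and a bit \(\zeta\). Let \(M\) be the set of all \(a\in\cA\) such that the binary expansion of \(a\bmod p\) has inner product \(\zeta\) with \(\eta\) modulo \(2\). There are \(\kappa^{\Oh(1)}\) choices of \((p,\eta,\zeta)\).

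Each \(a\) lies in \(M\) with probability \(1/2\). Given \(p\), two members \(a\ne a'\) both lie in \(M\) with probability \(1/2\) if \(p\) divides \(a-a'\), and with probability \(1/4\) otherwise. Fewer than \(\kappa\) primes divide \(a-a'\), so
\[
\Pr[a,a'\in M]\le\beta\coloneqq\frac14\Bigl(1+\frac1{\kappa+3}\Bigr).
\]

We treat each \(j\in\{3,\dots,\kappa+3\}\) in turn. Let \(Z\) be the set of labels \(L\) with \(2^{j-3}\le c_L(\cA)<2^{j-2}\) for which no witness has been found yet. Define
\[
\Phi_r(U)\coloneqq\sum_{L\in Z}\Bigl(2^{-r}c_L(U)-\beta^{r}c_L(U)\bigl(c_L(U)-1\bigr)\Bigr).
\]
For \(L\in Z\), the number \(\rho=2^{-j}c_L(\cA)\) lies in \([1/8,1/4)\). Since \((4\beta)^j<3\), the term of \(L\) in \(\Phi_j(\cA)\) is at least \(\rho-3\rho^2\ge\rho/4\ge1/32\). Hence \(\Phi_j(\cA)\ge|Z|/32\).

The two probability bounds give \(\mathbb{E}[\Phi_{r-1}(U\cap M)]\ge\Phi_r(U)\) for every \(U\). Start with \(U=\cA\). For \(r=j,\dots,1\), try all choices of \(M\), and replace \(U\) by a set \(U\cap M\) with \(\Phi_{r-1}(U\cap M)\ge\Phi_r(U)\). The numbers compared are rationals with \(\Ot(1)\) bits. The final set \(U\) satisfies
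\[
\frac{|Z|}{32}\le\Phi_0(U)=\sum_{L\in Z}c_L(U)\bigl(2-c_L(U)\bigr)\le|\{L\in Z:c_L(U)=1\}|.
\]
If \(c_L(U)=1\), then the \(i\)-th bit of the witness in \(U\) equals \(c_L(U_i)\), where \(U_i\) consists of the members of \(U\) whose \(i\)-th bit is \(1\). So \(\kappa\) more products give witnesses for at least \(|Z|/32\) labels. After \(\Oh(\log n)\) repetitions, \(Z\) is empty.
\end{proof}

The second subroutine discards half of the nodes while keeping almost half of each set in a given family. It is an application of the method of conditional expectations \cite{raghavan}.

\begin{lemma}[Halving]\label{lem:halve}
Let \(\{s,t\}\subseteq H\subseteq V\), and let \(\cF\) be a family of at most \(n^{K+2}\) subsets of \(H\), each of size \(R\). In deterministic time \(\Ot(|H|+|\cF|)\) one can find a set \(H'\) with \(\{s,t\}\subseteq H'\subseteq H\) such that
\[
|H'|-2=\Bigl\lceil\frac{|H|-2}{2}\Bigr\rceil\qquad\text{and}\qquad|F\cap H'|\ge\gamma R\quad\text{for all }F\in\cF.
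\]
\end{lemma}
\begin{proof}
Split \(H\setminus\{s,t\}\) into pairs and at most one single node. Let \(H'\) contain \(s\), \(t\), the single node, and one node of each pair, at first chosen uniformly and independently. For \(F\in\cF\), the expectation of \(\theta^{|F\cap H'|}\) is a product of the following factors:
\begin{itemize}
\item[1)] \((1+\theta)/2\) for each pair with exactly one node in \(F\),
\item[2)] \(\theta\le((1+\theta)/2)^2\) for each pair contained in \(F\),
\item[3)] \(\theta\le(1+\theta)/2\) for each unpaired node of \(F\).
\end{itemize}
It is therefore at most \(((1+\theta)/2)^R\le\exp(-R/(2I))\). Since \(\ln n^{K+2}\le(K+2)I=R/(2I^2)\), we get
\[
\mathbb{E}\Bigl[\sum_{F\in\cF}\theta^{|F\cap H'|}\Bigr]\le\exp\Bigl(-\frac{\theta R}{2I}\Bigr).
\]
Now decide the pairs one by one, never increasing the conditional expectation of this sum. In the end, \(|F\cap H'|\ln(1/\theta)\ge\theta R/(2I)\) for every \(F\in\cF\). As \(\ln(1/\theta)\le1/\theta-1=1/(\theta I)\), it follows that \(|F\cap H'|\ge\theta^2R/2=\gamma R\).

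The conditional expectation of each term is a multiple of \((2I)^{-R}\) in \([0,1]\), so it can be computed exactly in time \(\Ot(1)\). A decision affects only the sets that meet the pair, and each set meets at most \(R\) pairs. This gives the time bound.
\end{proof}

Algorithm~\ref{alg:main} runs in \(I\) phases. Phase \(i\) starts with a set \(H_i\) of about \(n/2^i\) nodes and a set \(\cL_i\) of labels of length \(\Ot(2^i)\) with ends in \(H_i\). It fixes one chain for each label that is a sum of \(R\) members of \(\cL_i\). It then halves \(H_i\) so that each of these chains keeps almost half of its heads, provided they are distinct. The labels of the next phase are the short sums whose ends have survived.

\begin{algorithm}[ht]
\caption{Ordinal Labeling with Node Halving}\label{alg:main}
\textbf{Input:} An instance of \(\OSP\) or \(\OSPt\), with its relation \(\preceq\)\\
\textbf{Output:} All non-dominated sorted path vectors, each with a path\\
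\textbf{Initialization:} \(H_0=V\) and \(\cL_0=\{(u,v,\unit_{f(u,v)}):(u,v)\in E\}\)
\begin{algorithmic}[1]
\For{\(i=0,\dots,I-1\)}
 \For{\(r=1,\dots,2R\)}
  \State Compute \(\cL_i^{(r)}\) by Lemma~\ref{lem:extend}
  \State For each \(L\in\cL_i^{(r)}\), store one chain of \(r\) labels from \(\cL_i\) with sum \(L\)
 \EndFor
 \State Let \(\cF_i\) contain the set of heads of each chain stored for \(\cL_i^{(R)}\) whose \(R\) heads are distinct
 \State Obtain \(H_{i+1}\) from \(H_i\) and \(\cF_i\) by Lemma~\ref{lem:halve}
 \State \(\cL_{i+1}=\bigl\{(u,v,x)\in\bigcup_{r=1}^{2R}\cL_i^{(r)}: u,v\in H_{i+1},\ |x|\le(2R+1)\gamma^{-(i+1)}\bigr\}\)\label{line:next}
\EndFor
\State \(Y=\{x:(s,t,x)\in\cL_I\cup\cL_I^{(2)}\}\), with chains stored as above\label{line:Y}
\For{\(y\in Y\)}
 \If{\(|\{x\in Y:x\preceq y\}|=1\)}\label{line:count}
  \State Expand \((s,t,y)\) along the stored chains into a walk \(P\)
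  \State Output \(P\) and \(\sort(f(P))\)
 \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

A particular path may lose all of its inner nodes in a halving step. We have to show that its frequency vector survives on another path. The following notions are used for this.

\begin{definition}[Cycle-free vectors and regular chains]
A vector \(x\in\cY\) is cycle-free if every \(s\)-\(t\)-walk with frequency vector \(x\) is a path. A chain is \(i\)-regular if its labels belong to \(\cL_i\) and, for every \(j\ge1\), any \(j\) consecutive labels have total length at most \(\gamma^{-i}(j+2R)\).
\end{definition}

If \(x\) is cycle-free, then the nodes \(v_0,\dots,v_r\) of any chain with sum \((s,t,x)\) are distinct. Otherwise, joining walks for its labels would give an \(s\)-\(t\)-walk with frequency vector \(x\) that repeats a node.

\begin{lemma}[Regular chains survive]\label{lem:regular}
Let \(x\in\cY\) be cycle-free. For every \(i=0,\dots,I\), there is an \(i\)-regular chain with sum \((s,t,x)\).
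\end{lemma}
\begin{proof}
For \(i=0\), take the arcs of a path with frequency vector \(x\). Now let \(i<I\), and let \(C\) be an \(i\)-regular chain with sum \((s,t,x)\).

Cut \(C\) into consecutive groups of \(R\) labels, where the last group may be smaller. Call a group full if it has \(R\) labels. The sum of a full group lies in \(\cL_i^{(R)}\). Replace each full group by the chain of \(R\) labels stored for its sum. The result is a chain \(C'\) of labels from \(\cL_i\) with sum \((s,t,x)\). It need not be \(i\)-regular, but each group has kept its number of labels and its total length.

Since \(x\) is cycle-free, the heads of \(C'\) are distinct. So the heads of each full group of \(C'\) form a member of \(\cF_i\), and at least \(\gamma R\) of them lie in \(H_{i+1}\).

Next, cut \(C'\) into pieces by cutting after every label whose head lies in \(H_{i+1}\). Let \(C''\) be the chain formed by the sums of the pieces. It has sum \((s,t,x)\). Since \(s,t\in H_{i+1}\), all of its labels have their ends in \(H_{i+1}\).

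Consider \(j\) consecutive pieces. Together they have exactly \(j\) heads in \(H_{i+1}\). Every group that they meet, except possibly the first and the last, is full and lies entirely within them. Hence they meet at most
\begin{equation}\label{eq:groups}
\Bigl\lfloor\frac{j}{\gamma R}\Bigr\rfloor+2
\end{equation}
groups. These groups have the same total length in \(C'\) as in \(C\), where they consist of at most \(j/\gamma+2R\) consecutive labels. As \(C\) is \(i\)-regular and \(\gamma\le1/2\), the \(j\) pieces have total length at most
\begin{equation}\label{eq:length}
\gamma^{-i}\Bigl(\frac{j}{\gamma}+4R\Bigr)=\gamma^{-(i+1)}(j+4\gamma R)\le\gamma^{-(i+1)}(j+2R).
\end{equation}

It remains to check that the labels of \(C''\) belong to \(\cL_{i+1}\). Take \(j=1\). By \eqref{eq:groups} and \(\gamma R>1\), a piece meets at most two groups, so it has at most \(2R\) labels. By \eqref{eq:length}, its length is at most \((2R+1)\gamma^{-(i+1)}\). Its sum is thus accepted in line~\ref{line:next}, and \(C''\) is \((i+1)\)-regular.
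\end{proof}

\begin{theorem}[Correctness]\label{thm:correct}
Algorithm~\ref{alg:main} solves \(\OSP\) on acyclic graphs and \(\OSPt\) on arbitrary directed graphs. If \(G\) is acyclic, then \(Y=\cY\).
\end{theorem}
\begin{proof}
Every member of \(Y\) is the frequency vector of an \(s\)-\(t\)-walk, and expanding the stored chains produces such a walk. By Lemma~\ref{lem:halve},
\begin{equation}\label{eq:nodes}
|H_i|=2+\lceil(n-2)/2^i\rceil,
\end{equation}
so \(|H_I|=3\). For cycle-free \(x\), the \(I\)-regular chain of Lemma~\ref{lem:regular} runs through distinct nodes of \(H_I\). It has at most two labels, and hence \(x\in Y\). We now treat the two relations.
\begin{itemize}
\item[(a)] If \(G\) is acyclic, then every walk is a path and every member of \(\cY\) is cycle-free. So \(Y=\cY\), and line~\ref{line:count} tests exactly the condition of Definition~\ref{def:nd}.
\item[(b)] Let \(G\) be arbitrary, and let \(N\subseteq\cY\) be the set of non-dominated vectors for the partial order \(\domt\). If an \(s\)-\(t\)-walk repeats a node, deleting cycles gives a path whose frequency vector is different and componentwise no larger. This has two consequences. First, all members of \(N\) are cycle-free, so \(N\subseteq Y\). Second, for every \(y\in Y\) there is an \(x\in N\) with \(x\domt y\). Since distinct members of \(N\) are incomparable, \(N\) is exactly the set of minimal elements of \(Y\). These are the vectors selected in line~\ref{line:count}. They are cycle-free, so the walks in the output are paths.\qedhere
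\end{itemize}
\end{proof}

We can now prove the main result.

\begin{theorem}[Running time]\label{thm:time}
For fixed \(K\ge2\), Algorithm~\ref{alg:main} runs in deterministic time \(\Ot(n^{\max\{K,\omega\}})\). In particular, for fixed \(K\ge3\) it solves \(\OSP\) and \(\OSPt\) in time \(\Ot(n^K)\), while every algorithm that writes out the sorted path vectors or the paths needs time \(\Omega(n^K)\) in the worst case.
\end{theorem}
\begin{proof}
Let \(0\le i\le I\). By \eqref{eq:nodes} and \(2^I<2n\), we have \(h\coloneqq|H_i|=\Oh(n/2^i)\). By \eqref{eq:param}, the labels in \(\cL_i^{(r)}\) with \(r\le2R\) have length at most
\[
\ell\coloneqq\min\{n,\ 32R(2R+1)2^i\}=\Ot(2^i).
\]
Each of these sets has \(\Oh(h^2\ell^K)\) members and is kept in an array indexed by \((u,v,x)\).

Phase \(i\) applies Lemma~\ref{lem:extend} fewer than \(2R=\Ot(1)\) times. The chain of a new label is obtained by appending one label to the chain of its witness, in time \(\Ot(1)\). Forming \(\cF_i\), \(H_{i+1}\) and \(\cL_{i+1}\) takes time \(\Ot(h^2\ell^K)\) by Lemma~\ref{lem:halve}. So phase \(i\) costs
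\[
\Ot(h^\omega\ell^K)=\Ot\bigl(n^\omega\,2^{i(K-\omega)}\bigr)\subseteq\Ot\bigl(n^{\max\{K,\omega\}}\bigr).
\]
There are \(I=\Oh(\log n)\) phases, and the same estimate with \(i=I\) covers line~\ref{line:Y}.

For the dominance check, note that \(|Y|\le n^K\). In the case of \(\domo\), split \(Y\) into \(K\) classes according to \(\hi(x)\), and represent \(x\) by the point \((A_k(x),B_k(x))_{k=1}^{K-1}\). By Lemma~\ref{lem:freq}, the members \(x\) of a class with \(x\domo y\) are those whose points lie in one axis-parallel box. In the case of \(\domt\), one box for the points \((B_k(x))_{k=0}^{K-1}\) suffices. By (F2), all counts in line~\ref{line:count} together take time \(\Ot(n^K)\).

By Theorem~\ref{thm:size}, only \(\Oh(n^{K-1})\) labels are expanded. An expansion has \(\Oh(\log n)\) stages, each a chain of fewer than \(n\) labels, so it takes time \(\Ot(n)\). This proves the upper bound. The lower bound is the total length given by Theorem~\ref{thm:size}.
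\end{proof}

On acyclic graphs, the algorithm computes more than the non-dominated set.

\begin{corollary}[All distinct path vectors]\label{cor:image}
For fixed \(K\ge3\) and acyclic \(G\), the set \(\cY\) can be computed in deterministic time \(\Ot(n^K)\). Afterwards, a path for any given member can be found in time \(\Ot(n)\). In the worst case, \(|\cY|=\Theta(n^K)\).
\end{corollary}
\begin{proof}
The first two claims were shown in Theorem~\ref{thm:correct} and in the proof of Theorem~\ref{thm:time}. For the last, we have \(|\cY|\le n^K\), and a series of \(q=\Theta(n)\) copies of each \(\unit_k\)-switch has \(|\cY|=(q+1)^K\) by \eqref{eq:series}.
\end{proof}

\begin{remark}[Mutual dominance]
Definition~\ref{def:nd} follows the definition of efficiency in \cite{source}. The pseudocode given there discards \(y\) only if some \(x\) satisfies \(x\domo y\) but not \(y\domo x\). Our asymptotic bounds hold for this reading as well.

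Indeed, suppose that \(x\ne y\) dominate each other, and let \(p,q\) be their sorted vectors. Their lengths must differ, say \(d=|y|-|x|>0\). Then \(p_i\le q_i\le q_{i+d}\le p_i\) for all \(i\le|x|\), so all entries of \(p\) and \(q\) are equal. Conversely, any two multiples of one unit vector dominate each other. The two readings therefore differ only on multiples of unit vectors. For such a \(y\), compare the count in line~\ref{line:count} with the number of multiples of the same unit vector in \(Y\). The upper bound of Theorem~\ref{thm:size} grows by \(\Oh(n)\). The lower bounds are unaffected, because they use only vectors with positive entries.
\end{remark}

\section{Conditional Lower Bounds}\label{sec:lower}
The lower bound of Theorem~\ref{thm:time} comes from the size of the output. We now give evidence that most of the running time is needed even for questions with a one-bit answer.

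\begin{lemma}[Test path]\label{lem:test}
Let \(G\) be acyclic, and let \(z\in\mathbb{Z}^K\) have entries at least \(2\). Suppose that every \(x\in\cY\) has positive entries and satisfies \(w\cdot x=w\cdot z\). Add to \(G\) an \(s\)-\(t\)-path \(P^*\) with new inner nodes and frequency vector \(y=z+\sigma\unit_1\). Then \(P^*\) is efficient in the new graph if and only if \(z\notin\cY\), where \(\cY\) refers to \(G\).
\end{lemma}
\begin{proof}
The vector \(y\) has positive entries, and \(w\cdot(y-x)=1\) for all \(x\in\cY\). By Lemma~\ref{lem:weight}, \(x\preceq y\) is possible only for \(x=z\). Conversely, \(z\preceq y\) holds by Lemma~\ref{lem:freq} or by the definition of \(\domt\).
\end{proof}

The Strong Exponential Time Hypothesis (SETH) states that for every \(\varepsilon>0\) there is a \(k\) such that \(k\)-SAT with \(N\) variables cannot be solved in time \(\Oh(2^{(1-\varepsilon)N})\). We use the following theorem of Abboud, Bringmann, Hermelin and Shabtay \cite{abhs}. Under SETH, for every \(\varepsilon>0\) there is a \(\delta>0\) such that Subset Sum with \(q\) positive integers and target \(T\) cannot be solved in time \(\Oh(T^{1-\varepsilon}2^{\delta q})\).

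\begin{theorem}[Decision problems]\label{thm:seth}
Let \(K\ge3\) and \(\varepsilon>0\) be fixed, and assume SETH. The following hold even for acyclic graphs with \(\Oh(n)\) arcs.
\begin{itemize}
\item[1)] For either dominance relation, one cannot decide in time \(\Oh(n^{K-1-\varepsilon})\) whether a given path is efficient.
\item[2)] One cannot decide in time \(\Oh(n^{K-\varepsilon})\) whether a given vector belongs to \(\cY\).
\end{itemize}
\end{theorem}
\begin{proof}
We may assume \(\varepsilon\le1\). For 1), let \(d=K-1\) and let \(u_1,\dots,u_d\) be \(g_2,\dots,g_K\). For 2), let \(d=K\) and \(u_k=\unit_k\). In both cases \(d\ge2\), and the \(u_k\) are linearly independent.

Take a Subset Sum instance \(a_1,\dots,a_q\le T\), and put \(D=\lceil(T+1)^{1/d}\rceil\). Write \(a_j=\sum_{k=1}^da_{jk}D^{k-1}\) with digits \(0\le a_{jk}<D\). Join in series the switches for the vectors \(g^j=\sum_ka_{jk}u_k\). The graph has \(\Oh(qD)\) nodes and arcs. By \eqref{eq:series} and linear independence, the instance has a solution if and only if there is a vector \(c\in\{0,\dots,qD-1\}^d\) with
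\[
\sum_{k=1}^dc_kD^{k-1}=T\qquad\text{and}\qquad z(c)\coloneqq b^*+\sum_{k=1}^dc_ku_k\in\cY.
\]
The equation determines \(c_k\) modulo \(D\) once \(c_1,\dots,c_{k-1}\) are fixed. It therefore has at most \(q^d\) solutions, which we enumerate. We skip those for which \(z(c)\) has an entry below \(2\), since then \(z(c)\notin\cY\).

For 2), each remaining \(c\) is one membership question. For 1), Lemma~\ref{lem:test} turns it into one efficiency question by adding a path with \(\Oh(qD)\) arcs. An algorithm with running time \(\Oh(n^{d-\varepsilon})\) would thus solve Subset Sum in time
\[
q^{\Oh(1)}D^{d-\varepsilon}(\log T)^{\Oh(1)}=q^{\Oh(1)}T^{1-\varepsilon/d}(\log T)^{\Oh(1)}.
\]
This contradicts the theorem of \cite{abhs}.
\end{proof}

By 2), the exponent of Corollary~\ref{cor:image} is optimal under SETH even for a single membership question. For \(K=2\), the term \(n^\omega\) in Theorem~\ref{thm:time} is explained by a reduction of Potechin and Shallit \cite{ps}, combined with Lemma~\ref{lem:test}.

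\begin{theorem}[Two levels]
Let \(K=2\) and \(\alpha\ge2\). If ordinal efficiency of a given path in an acyclic graph can be decided in time \(\Oh(n^\alpha)\), then triangles in undirected graphs with \(\nu\) nodes can be detected in time \(\Oh(\nu^\alpha)\).
\end{theorem}
\begin{proof}
Let the undirected graph have nodes \(1,\dots,\nu\). Take four copies \(i^{(1)},\dots,i^{(4)}\) of each node \(i\). For each ordered pair \((i,j)\) of adjacent nodes and \(r=1,2,3\), add an arc of level \(1\) from \(i^{(r)}\) to \(j^{(r+1)}\). In each of the sequences \(s,1^{(1)},\dots,\nu^{(1)}\) and \(1^{(4)},\dots,\nu^{(4)},t\), join consecutive nodes by a new path with frequency vector \(g_2=(3,1)\). The result is acyclic and has \(\Oh(\nu)\) nodes.

An \(s\)-\(t\)-path that leaves the first copy at \(i\) and enters the fourth copy at \(j\) has frequency vector \((\nu+1+i-j)g_2+3\unit_1\). Hence \(z=(\nu+1)g_2+3\unit_1\) lies in \(\cY\) if and only if there is a triangle. Since \(w\cdot g_2=0\), Lemma~\ref{lem:test} applies.
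\end{proof}

\section{Conclusion}\label{sec:conclusion}
For every fixed \(K\ge3\), we have shown that writing out the non-dominated path vectors and a minimal complete set takes worst-case time \(n^K\), up to logarithmic factors. The worst-case number of these vectors is \(\Theta(n^{K-1})\). Both statements hold for ordinal dominance on acyclic graphs and for tail dominance on arbitrary directed graphs.

Two questions remain open. If only the frequency vectors of the efficient paths are wanted, our bounds place the best exponent between \(K-1\) and \(K\). By Theorem~\ref{thm:seth}, under SETH an algorithm with exponent below \(K\) cannot proceed by determining all of \(\cY\). Further, the logarithmic factors of Algorithm~\ref{alg:main} are large, and we have not tested it computationally. It would be interesting to know whether time \(\Oh(n^K)\) can be reached on dense graphs.

\begin{thebibliography}{99}
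\bibitem{abhs} A.~Abboud, K.~Bringmann, D.~Hermelin and D.~Shabtay. SETH-based lower bounds for Subset Sum and Bicriteria Path. \emph{ACM Transactions on Algorithms} 18(1), 2022. arXiv:1704.04546.

\bibitem{alonnaor} N.~Alon and M.~Naor. Derandomization, witnesses for Boolean matrix multiplication and construction of perfect hash functions. \emph{Algorithmica} 16, 1996.

\bibitem{bentley} J.~L. Bentley. Multidimensional divide-and-conquer. \emph{Communications of the ACM} 23(4), 1980.

\bibitem{cw} D.~Coppersmith and S.~Winograd. Matrix multiplication via arithmetic progressions. \emph{Journal of Symbolic Computation} 9, 1990.

\bibitem{kss} K.~Klamroth, M.~Stiglmayr and J.~Sudhoff. Ordinal optimization through multi-objective reformulation. \emph{European Journal of Operational Research} 311, 2023.

\bibitem{matousek} J.~Matou\v{s}ek. Approximations and optimal geometric divide-and-conquer. \emph{Journal of Computer and System Sciences} 50, 1995.

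\bibitem{ps} A.~Potechin and J.~Shallit. Lengths of words accepted by nondeterministic finite automata. arXiv:1802.04708, 2018.

\bibitem{raghavan} P.~Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. \emph{Journal of Computer and System Sciences} 37, 1988.

\bibitem{knapsack} L.~E. Sch\"afer, T.~Dietz, M.~Barbati, J.~R. Figueira, S.~Greco and S.~Ruzika. The binary knapsack problem with qualitative levels. \emph{European Journal of Operational Research} 289, 2021.

\bibitem{source} L.~E. Sch\"afer, T.~Dietz, N.~Fr\"ohlich, S.~Ruzika and J.~R. Figueira. Shortest paths with ordinal weights. arXiv:1808.09410, 2018.

\bibitem{ss} A.~Sch\"onhage and V.~Strassen. Schnelle Multiplikation gro{\ss}er Zahlen. \emph{Computing} 7, 1971.

\bibitem{to} A.~W. To. Parikh images of regular languages: complexity and applications. arXiv:1002.1464, 2010.

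\bibitem{allhops} V.~Vassilevska Williams, Z.~Xi, Y.~Xu and U.~Zwick. All-hops shortest paths. arXiv:2410.23617, 2024.

\bibitem{zwick} U.~Zwick. All pairs shortest paths using bridging sets and rectangular matrix multiplication. \emph{Journal of the ACM} 49(3), 2002.
\end{thebibliography}

\end{document}
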